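# Sharp Minimax Regret for Online ARIMA Prediction: Complex Unit Roots Count Twice Unless the Loss Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hoi, Zhao and Sun (2016) predict an ARIMA$(k,d,q)$ series online with regret $O((\log q+\log T)\log T)$, provided that $d$ is known, the differenced series is bounded, and the moving average part has a stability margin. We determine the minimax regret, including its leading constant, without these three conditions. The noise is bounded by $\sigma$ and otherwise arbitrary, the characteristic roots lie anywhere in the closed unit disc, and the loss is a smooth even function of the error with positive curvature. If $\lambda$ is the exp-concavity parameter of the loss on $[-\sigma,\sigma]$, the minimax regret is $(\nu/(2\lambda)+o(1))\ln T$. Here $\nu=k+q$ if the loss is quadratic on that interval, and $\nu=k+q+2\lfloor k/2\rfloor+2\lfloor q/2\rfloor$ otherwise. A deterministic algorithm attains the bound on every individual sequence, with an additive term $O(\ln\ln T)$.

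## Introduction

An ARIMA$(k,d,q)$ model has $k+q$ real parameters. In regular statistical problems, learning one parameter costs a fixed multiple of $\ln T$ in cumulative prediction error. It is natural to ask whether the same accounting holds for online time series prediction when an adversary chooses the noise.

The main theorem of (Liu et al. 2016) does not answer this question. Their algorithm learns an autoregression with order $\log T$ coefficients, so its regret bound has order $\log^2T$. The hidden constant grows with the size of the differenced observations, and it diverges as a moving average root approaches the unit circle. Roots on or near the circle are common, since they describe trends, cycles and over-differencing. They are also where an adversary is strongest: noise with a small periodic bias resonates with such a root and makes the forecasts very sensitive to the parameters.

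We show that the price of resonance depends on the loss. Under the squared loss, the learner can exploit any bias strong enough to resonate, and the gain pays for the extra sensitivity. Under every other loss in our class, the adversary can bias the noise without moving the optimal forecast. Each conjugate pair of roots then costs as much as four parameters.

**Our Contributions.** We give an algorithm whose regret on every sequence is at most $\frac{\nu}{2\lambda}\ln T+O(\ln\ln T)$, with $\nu$ as in the abstract. It needs no bound on the observations and no stability margin, and it needs only an upper bound on $d$. Against models that are stationary and invertible after differencing, the same algorithm achieves $\nu=k+q$ for every loss in the class. We prove that each of these constants is optimal.

The next section reviews earlier work. We then describe the setting and the algorithm, prove the upper and lower bounds, and close with examples.

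## Related Work

Sharp constants are classical for stochastic noise. Under stability conditions, the excess squared error of efficient adaptive ARMA predictors is asymptotically the noise variance times the number of parameters times $\ln T$ (Lai and Ying 1991; Gerencsér 1994). Least squares pays a larger constant when an autoregression has unit roots (Wei 1987). For individual sequences, the sharp constant is known for linear regression on bounded data (Vovk 2001).

The online ARMA problem was posed in (Anava et al. 2013), and seasonal extensions appear in (Xie, Bijral, and Lavista Ferres 2016). For marginally stable linear systems with Gaussian noise, polylogarithmic regret is shown in (Tsiamis and Pappas 2020; Ghai et al. 2020). The latter paper also gives sublinear regret for fully observed systems with adversarial noise.

The closest works are (Liu et al. 2016) and (Pai and Zheng 2026). The second obtains $O(\log^2T)$ regret with adversarial noise and unbounded outputs. Its comparators have a stability margin, and it needs knowledge of the system when there are complex unit roots. For bounded data with a margin, exponential weights on a fine parameter grid give order $\ln T$ by a routine argument. Our subject is the exact constant over the whole closed disc. To our knowledge, neither this constant nor its dependence on the loss has been determined before.

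We borrow several tools:

- Fitting a filter and exploiting the commutativity of convolution comes from adaptive denoising (Harchaoui et al. 2018). The resulting rough forecast plays the role of a hint in (Pai and Zheng 2026).
- Our pilot is a leading strategy built by defensive forecasting (Vovk 2006).
- Quantizing parameters according to Fisher information follows (Rissanen 1996).
- The filter in Lemma 6 is a notch filter (Nehorai 1985).
- The lower bound uses the link between regret and mutual information (Merhav and Feder 1998). It was suggested by the $T^{-3/2}$ accuracy of frequency estimation (Hannan 1973).

## Online ARIMA

### Time Series Modeling

Sequences are indexed by $t=1,\dots,T$ and are zero for $t\le0$. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the inner product, the Euclidean norm and the maximum norm.

A power series $F(z)=\sum_iF_iz^i$ acts by $(Fx)_t=\sum_iF_ix_{t-i}$, and any two such filters commute. The quantity $|F|_\tau=\sum_{i<\tau}|F_i|$ is submultiplicative. It bounds the operator norm of $F$ on the first $\tau$ rounds in both norms. For a polynomial, $\|F\|_1=\sum_i|F_i|$.

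### ARIMA Model

Fix $k,q,D\ge0$ and put
$$n=k+q\ge1,\qquad n^*=n+2\lfloor k/2\rfloor+2\lfloor q/2\rfloor,\qquad p=k+D,\qquad L=\lceil\ln T\rceil .$$
The ARIMA$(k,d,q)$ equation
$$\nabla^dX_t=\sum_{i=1}^k\alpha_i\nabla^dX_{t-i}+\sum_{i=1}^q\beta_i\epsilon_{t-i}+\epsilon_t\tag{1}$$
can be written as $(1-z)^dAX=B\epsilon$, where
$$A=1-\sum_i\alpha_iz^i=\prod_{j\le k}(1-r_jz),\qquad B=1+\sum_i\beta_iz^i=\prod_{k<j\le n}(1-r_jz).$$
We call $r_1,\dots,r_n$ the *roots* of the model $\theta=(A,d,B)$. Let $\Theta$ consist of all models with real coefficients, $0\le d\le D$, and $|r_j|\le1$ for every $j$. Repeated roots and common factors are allowed.

On any real sequence $X$, the residuals and forecasts of $\theta$ are
$$e(\theta)=\frac{(1-z)^dA}{B}X,\qquad f(\theta)=X-e(\theta).$$
Thus $e(\theta)$ is the noise with which $\theta$ generates $X$, and $f_t(\theta)$ depends only on $X_1,\dots,X_{t-1}$.

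### Online ARIMA Algorithm

In round $t$ the learner predicts $\tilde X_t$, sees $X_t$, and pays $\psi(X_t-\tilde X_t)$. Writing $\Psi(y)=\sum_t\psi(X_t-y_t)$, its regret against $\theta$ is
$$R_T(\theta)=\Psi(\tilde X)-\Psi(f(\theta)).$$
The loss $\psi$ is smooth and even, with $\psi''>0$. Define
$$\kappa(\sigma)=\max_{|x|\le\sigma}\frac{\psi'(x)^2}{\psi''(x)} .$$
Then $\lambda=1/\kappa(\sigma)$ is the largest number for which $e^{-\lambda\psi}$ is concave on $[-\sigma,\sigma]$.

The rule EW$(\bar\sigma)$ predicts the weighted mean of finitely many experts, with weights $\exp(-\text{past loss}/\kappa(\bar\sigma))$. We use the following standard guarantee (Cesa-Bianchi and Lugosi 2006, Chapter 3).

> **(EW)** With $N$ experts, the regret is at most $\kappa(\bar\sigma)\ln N$ plus an extra term for each round in which some expert errs by more than $\bar\sigma$. That term is the largest minus the smallest expert loss in the round.

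Indeed, let $\kappa=\kappa(\bar\sigma)$ and let $w_i$ be the normalized weights. The quantities $-\kappa\ln\sum_iw_ie^{-\mathrm{loss}_i/\kappa}$ telescope to at most the best total loss plus $\kappa\ln N$. By concavity, each bounds the learner's loss when all errors are at most $\bar\sigma$. In any round, it is at least the smallest expert loss, while the learner's loss is at most the largest.

The algorithm receives a rough bound $S$ on the noise, which will not affect the leading term in (5) below. It has four components.

**Window.** Among real polynomials $F$ of degree at most $p$ with $F(0)=1$ and $\|F\|_1\le2^p$, let $\hat F$ minimize $\max_{t-p\le s<t}|(FX)_s|$. This is a linear program, and $\hat F=1$ if $p=0$. Put
$$h_t=-\sum_{i\ge1}\hat F_iX_{t-i},\qquad b=2^{p+q+1}S+S+1,\qquad I_t=[h_t-b,h_t+b].$$
Let $G=\psi'(2b)$ and $c_0=\min_{|x|\le2b}\psi''(x)$. Let $\bar f_t(\theta)$ be $f_t(\theta)$ clipped to $I_t$.

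**Grids.** Put $\gamma(r)=1-|r|+1/T$. Lemma 4 constructs finite sets $\mathcal F,\mathcal G_1,\mathcal G_2\subset\Theta$ and a rounding map from $\Theta$ to each. The maps preserve $d$ and move each root $r$ by at most
$$T^{-(p+q+3)},\qquad L^{-3}\sqrt{\gamma(r)/T},\qquad L^{-3}\gamma(r)/\sqrt T,\tag{2}$$
respectively. We denote the rounding of $\theta$ to $\mathcal G_i$ by $\theta^{(i)}$.

**Pilot.** For $\theta\in\mathcal F$ and $j\le n$, put
$$y^j=\frac{z}{1-r_jz}e(\theta),\qquad v^j_t=(2-t/T)\operatorname{Re}(r_jy^j_t).$$
Each $\theta\in\mathcal F$ supplies $n+3$ *tests* $\varphi$. In round $t$ these are the following functions $\varphi_t(g)$ of $g\in I_t$:
$$\frac{c_0}{2G^2}\big(\bar f_t(\theta)-g\big),\qquad\frac{\gamma(r_j)}{L}v_t^j\quad(j\le n),\qquad L\big(f_t(\theta)-f_t(\theta^{(i)})\big)\quad(i=1,2).\tag{3}$$
All are known before round $t$. Given the earlier pilot forecasts $g_s$, let $u_s=\psi'(X_s-g_s)$ and
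$$w_t(\varphi)=\exp\sum_{s<t}\Big(u_s\varphi_s(g_s)-\tfrac{G^2}2\varphi_s(g_s)^2\Big),$$
$$\Phi_t(g)=\sum_\varphi w_t(\varphi)\sinh\big(G\varphi_t(g)\big)\,e^{-G^2\varphi_t(g)^2/2}.\tag{4}$$
The pilot forecast $g_t$ is a zero of $\Phi_t$ in $I_t$. If there is none, $g_t$ is the right endpoint when $\Phi_t>0$ and the left endpoint when $\Phi_t<0$.

**Refiners.** Partition $\Theta$ into $L^{O(1)}$ *cells*, according to the value of $d$ and the grid cube of side $L^{-8n-4}$ containing $(\alpha,\beta)$. A model is *active* in round $t$ if
$$\sum_{s<t}(f_s(\theta)-g_s)^2\le L^2 .$$
There is one refiner for each $i\in\{1,2\}$, each cell meeting $\mathcal G_i$, and each multiple $\bar\sigma$ of $1/L$ in $(0,S+1]$. It runs EW$(\bar\sigma)$ with one expert for each model of $\mathcal G_i$ in the cell. An active expert predicts $f_t(\theta)$. An inactive expert copies the first active one, or predicts $h_t$ if none is active.

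```
Algorithm 1  ARIMA-LR(k, D, q)   (localize and refine)
  Input: orders k, D, q; horizon T; loss ψ; bound S.
  for t = 1 to T do
      compute the window I_t and the pilot forecast g_t;
      compute every refiner's forecast and clip it to I_t;
      predict by EW(2b) over the pilot and the clipped refiners;
      receive X_t and update all weights;
  end for
```

For fixed orders, a round requires $T^{O(1)}$ elementary operations, one linear program and one scalar root search.

## Main Theoretical Results

We make three assumptions.

1. The loss $\psi$ is even and three times continuously differentiable, with $\psi(0)=0$ and $\psi''>0$.
2. Comparators belong to $\Theta$, so their roots lie in the closed unit disc.
3. Some model in $\Theta$ has residuals bounded by $S$.

Implied constants depend only on $k,q,D,\psi,S$ unless stated otherwise.

**Theorem 1.** *Let $T\ge3$ and let $X$ be any real sequence. Suppose that $\theta\in\Theta$ satisfies $\|e(\theta)\|_\infty\le S$, and that $|e_t(\theta)|\le\sigma\le S$ in all but at most $L$ rounds. Then Algorithm 1 guarantees*
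$$R_T(\theta)\le\frac{\nu}{2}\,\kappa(\sigma)\ln T+O(\ln\ln T)\tag{5}$$
*with $\nu=n^*$. The bound holds with $\nu=n$ in each of two cases:*

*(a) $\psi$ is quadratic on $[-\sigma,\sigma]$;*

*(b) every root of $\theta$ has modulus at most $1-1/L$.*

*Moreover, $R_T(\theta')\le O(\ln T)$ for every $\theta'\in\Theta$, whatever its residuals.*

*Proof.* We use Lemmas 1–6 below. By Lemma 1, $I_t$ contains $[X_t-S-1,X_t+S+1]$. Each round therefore costs at most $\psi(2b)$, and we may assume that $T$ exceeds a constant.

Clipping to $I_t$ never increases a loss. By (EW), the algorithm's total loss exceeds that of the pilot, and that of each of the $L^{O(1)}$ refiners, by at most $O(\ln L)$. It suffices to show that one of these forecasters satisfies (5).

**Step 1: localization.** By Lemma 4 there are $T^{O(1)}$ tests. Lemma 2 then gives, for every test evaluated along $g$,
$$\langle u,\varphi\rangle\le\tfrac{G^2}{2}\|\varphi\|^2+O(L).\tag{6}$$
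For any model in $\mathcal F$, the first test in (3) yields $\langle u,\bar f-g\rangle\le\frac{c_0}4\|\bar f-g\|^2+O(L)$. Strong convexity gives $\Psi(g)-\Psi(\bar f)\le\langle u,\bar f-g\rangle-\frac{c_0}2\|\bar f-g\|^2$. Hence
$$\Psi(g)-\Psi(\bar f)\le O(L)-\tfrac{c_0}4\|\bar f-g\|^2.\tag{7}$$
By Lemma 4, rounding to $\mathcal F$ changes each forecast by at most $1/T$, and so changes $\Psi(\bar f)$ by at most $G$. This proves the last assertion of the theorem.

Now replace $\theta$ by its rounding to $\mathcal F$, at a cost of $O(1)$, and write $e=e(\theta)$ and $f=f(\theta)$. The residual bounds increase by at most $1/T$, so $\bar f=f$. In case (b) we still have $\gamma(r_j)\ge1/L$. If $\Psi(g)\le\Psi(f)$, the pilot satisfies (5). Otherwise (7) gives
$$\|f-g\|=O(\sqrt L),\qquad\|u-\psi'(e)\|=O(\sqrt L).\tag{8}$$

**Step 2: sensitivity to the roots.** Let $i=1$ in cases (a) and (b), and $i=2$ otherwise. Put $\Delta=f-f(\theta^{(i)})$. We claim that
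$$\|\Delta\|=O(L^{-2}).\tag{9}$$
Fix $j$ and abbreviate $y=y^j$, $v=v^j$, $\gamma=\gamma(r_j)$. We have
$$\Big|\frac{z}{1-r_jz}\Big|_T\le\min\Big\{T,\frac1{1-|r_j|}\Big\}\le\frac2\gamma .$$
By (2) and $\gamma\ge1/T$, Lemma 3 applies with $\rho=2L^{-3}$. It gives $\|\Delta\|\le2^n\sum_j|r_j-r_j'|\,\|y^j\|$, where $r_j'$ are the rounded roots.

The same filter bound gives $\|y\|=O(\sqrt T/\gamma)$, which proves (9) for $i=2$. For $i=1$ it is enough to show
$$\|y\|^2=O(L^2T/\gamma).\tag{10}$$
In case (b), this follows from $\|y\|=O(\sqrt T/\gamma)$ and $\gamma\ge1/L$.

In case (a), $\psi'(e_t)-\psi''(0)e_t$ is $O(1/T)$ outside the exceptional rounds and $O(1)$ in them. By (8), $\|u-\psi''(0)e\|=O(\sqrt L)$. Apply (6) to the second test in (3), and use $\|v\|\le2\|y\|$:
$$\psi''(0)\langle e,v\rangle\le\langle u,v\rangle+O(\sqrt L)\|y\|\le O(\gamma/L)\|y\|^2+O(L^2/\gamma).$$
The last step also uses $2\sqrt L\|y\|\le\gamma\|y\|^2/L+L^2/\gamma$. Lemma 5 now gives
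$$\gamma\|y\|^2\le O(\gamma/L)\|y\|^2+O(L^2/\gamma+T).$$
For large $T$ the first term on the right is absorbed on the left. Since $1/\gamma\le T$, (10) follows.

**Step 3: the cost of rounding.** By (6) and (9), the third test in (3) gives $\langle u,\Delta\rangle\le O(1)$. Since $e(\theta^{(i)})=e+\Delta$, Taylor's theorem and (8) yield
$$\Psi(f(\theta^{(i)}))-\Psi(f)\le\langle u,\Delta\rangle+\|u-\psi'(e)\|\,\|\Delta\|+O(\|\Delta\|^2)\le O(1).$$

**Step 4: refinement.** By (8) and (9), $\theta^{(i)}$ is active in every round. Consider the refiner for $\mathcal G_i$ and the cell of $\theta^{(i)}$, with $\bar\sigma$ the least multiple of $1/L$ that is at least $\sigma+1/L$.

By Lemma 6, all its experts always predict within $O(L^{-3})$ of $f_t(\theta^{(i)})$. Outside the exceptional rounds their errors are therefore at most $\sigma+O(L^{-2})\le\bar\sigma$. In an exceptional round their losses differ by $O(L^{-3})$. By (EW) and Lemma 4, the refiner's regret against $\theta^{(i)}$ is at most
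$$\kappa(\bar\sigma)\ln|\mathcal G_i|+O(1)\le\kappa(\sigma+2/L)\Big(\frac\nu2\ln T+O(\ln L)\Big)+O(1).$$
Assumption 1 makes $\kappa$ locally Lipschitz. Together with Step 3, this proves (5). ∎

We now prove the lemmas used above.

**Lemma 1.** *Under Assumption 3, $|X_t-h_t|\le2^{p+q+1}S$ for all $t$.*

*Proof.* Let $(A,d,B)$ be the model in Assumption 3, and put $F=(1-z)^dA$. Then $\|F\|_1\le2^p$ and $\|FX\|_\infty\le\|B\|_1S\le2^qS$. Fix $t$ and the polynomial $\hat F$ chosen in that round. By minimality, $|(\hat FX)_s|\le2^qS$ for $t-p\le s<t$. The identity $F(\hat FX)=\hat F(FX)$ gives
$$X_t-h_t=(\hat FX)_t=\big(\hat F(FX)\big)_t-\sum_{i=1}^pF_i\,(\hat FX)_{t-i}.$$
Each of the two terms has modulus at most $2^{p+q}S$. ∎

**Lemma 2.** *If there are $N$ tests and $X_t\in I_t$ for all $t$, then every test satisfies*
$$\sum_tu_t\varphi_t(g_t)\le\frac{G^2}2\sum_t\varphi_t(g_t)^2+\ln N .$$

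*Proof.* For $|u|\le G$, convexity gives $e^{u\varphi}\le\cosh(G\varphi)+\frac uG\sinh(G\varphi)$. Also $\cosh(G\varphi)\le e^{G^2\varphi^2/2}$. So the total weight increases in round $t$ by at most $u_t\Phi_t(g_t)/G$. This is nonpositive by the choice of $g_t$, because $u_t$ has the sign of $X_t-g_t$. Every final weight is therefore at most $N$. ∎

**Lemma 3.** *Let $\theta,\theta'$ have the same $d$ and roots $r_j,r_j'$. Put $E_j=(r_j-r_j')z/(1-r_jz)$, and suppose that $|E_j|_\tau\le\rho\le1/2$ for all $j$. On the first $\tau$ rounds,*
$$\|f(\theta)-f(\theta')\|\le2^n\sum_j\|E_je(\theta)\|,$$
$$f(\theta)-f(\theta')=\Big(\sum_j\pm E_j+E\Big)e(\theta).$$
*Here the sign is $+$ exactly for $j\le k$, $E(0)=0$, and $|E|_\tau=O(\rho^2)$. In particular,*
$$|f_t(\theta)-f_t(\theta')|\le O(\rho)\max_{s<t}|e_s(\theta)|\qquad(t\le\tau).$$

*Proof.* We have $1+E_j=(1-r_j'z)/(1-r_jz)$. With $K_j=(1+E_j)^{\pm1}$, it follows that
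$$f(\theta)-f(\theta')=e(\theta')-e(\theta)=(K_1\cdots K_n-1)e(\theta).$$
The geometric series gives $|K_j|_\tau\le2$, and $K_j-1$ equals $E_j$ or $-K_jE_j$. The first claim follows from $K_1\cdots K_n-1=\sum_jK_1\cdots K_{j-1}(K_j-1)$. Expanding the product to first order gives the second. ∎

**Lemma 4.** *There are grids and rounding maps satisfying (2), with $\ln|\mathcal F|=O(L)$ and*
$$\ln|\mathcal G_1|\le\tfrac n2\ln T+O(\ln L),\qquad\ln|\mathcal G_2|\le\tfrac{n^*}2\ln T+O(\ln L).$$
*Under Assumption 3 and for large $T$, rounding any model to $\mathcal F$ changes each of its forecasts by at most $1/T$.*

*Proof.* In each of $A$ and $B$, round real roots to real points and conjugate pairs to conjugate pairs. For $\mathcal F$, use uniform nets of $[-1,1]$ and of the disc.

For $\mathcal G_i$, divide the disc into $O(L)$ shells $\{r:\gamma_0\le\gamma(r)<2\gamma_0\}$, where $\gamma_0=1/T,2/T,4/T,\dots$. Let $w\le\gamma_0$ be the tolerance in (2) evaluated at $\gamma_0$. The shell has width at most $\gamma_0$. It therefore has a $w$-net of $O(\gamma_0/w^2)$ points, and its intersection with the real axis has one of $O(\gamma_0/w)$ points.

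Up to factors $L^{O(1)}$, a real root thus has at most $\sqrt T$ possible values in either grid. A conjugate pair has at most $T$ values in $\mathcal G_1$ and $T^2$ values in $\mathcal G_2$. There are at most $\lfloor k/2\rfloor+\lfloor q/2\rfloor$ pairs, which gives the stated sizes.

Finally, $|1/(1-rz)|_T\le T$ for $|r|\le1$. Assumption 3 gives $\|X\|_\infty\le2^qT^pS$, and hence $\|e(\theta)\|_\infty\le(2T)^{p+q}S$ for every $\theta\in\Theta$. Lemma 3 with $\rho=T^{-(p+q+2)}$ bounds the change of each forecast by $O(T^{-2})$. ∎

The next lemma shows that a resonating residual must correlate with a predictable sequence.

**Lemma 5.** *Let $e$ be a real sequence and $|r|\le1$. Put $y=\frac z{1-rz}e$ and $v_t=(2-t/T)\operatorname{Re}(ry_t)$. Then*
$$\gamma(r)\|y\|^2\le2\langle e,v\rangle+2\|e\|^2 .$$

*Proof.* We have $y_1=0$ and $y_{t+1}=ry_t+e_t$, so
$$|y_{t+1}|^2-|r|^2|y_t|^2=2e_t\operatorname{Re}(ry_t)+e_t^2 .$$
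Multiply by $2-t/T$, sum over $t\le T$, and drop the nonnegative term containing $y_{T+1}$. On the left, $|y_t|^2$ has coefficient $1/T+(1-|r|^2)(2-t/T)\ge\gamma(r)$. ∎

**Lemma 6.** *Under Assumption 3, any two models in the same cell that are active in round $t$ have forecasts within $O(L^{-3})$ of each other in that round.*

*Proof.* Let the models be $\theta=(A,d,B)$ and $\theta'=(A',d,B')$. Put $P=AB'$, $\tilde P=A'B$ and $Y=e(\theta')-e(\theta)$. Since $Pe(\theta')=\tilde Pe(\theta)$, we have $PY=(\tilde P-P)e(\theta)$.

Let $\varrho=1-L^{-8}$ and $M(z)=P(z)/P(\varrho z)$. As $M_0=1$,
$$Y_t=-\sum_{i\ge1}M_iY_{t-i}+\Big(\frac{\tilde P(z)-P(z)}{P(\varrho z)}e(\theta)\Big)_t.\tag{11}$$
For $|w|\le1$,
$$\Big|\frac{1-w}{1-\varrho w}\Big|=\frac1{1+\varrho}\Big|1+\frac{\varrho-w}{1-\varrho w}\Big|\le\frac2{1+\varrho}.$$
Parseval's identity therefore gives $\sum_{i\ge1}M_i^2\le(2/(1+\varrho))^{2n}-1=O(L^{-8})$. Activity gives $\sum_{s<t}Y_s^2\le4L^2$. By Cauchy–Schwarz, the first term of (11) is $O(L^{-3})$.

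The filter in the second term has zero constant coefficient, and its absolute coefficient sum is at most $O(L^{-8n-4})(1-\varrho)^{-n}=O(L^{-4})$. Activity and Lemma 1 give $|e_s(\theta)|\le L+2b$ for $s<t$. So this term is also $O(L^{-3})$. ∎

In the generative setting of (Liu et al. 2016), Theorem 1 takes the following form.

**Corollary 1.** *Let $X$ satisfy (1) for $t\ge1$, for a fixed $\theta\in\Theta$ whose moving average roots lie in the open unit disc. Allow any fixed pre-sample values and any noise with $|\epsilon_t|\le\sigma$. Put $\lambda=1/\kappa(\sigma)$. If $S$ is a sufficiently large constant, then*
$$\sum_t\psi(X_t-\tilde X_t)-\sum_t\psi(\epsilon_t)\le\frac{\nu}{2\lambda}\ln T+O(\ln\ln T).$$
*Here $\nu=k+q$ if the loss is the squared loss or the autoregressive roots lie in the open disc, and $\nu=n^*$ otherwise. The constants may also depend on $\theta$ and the pre-sample values.*

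*Proof.* With zero padding, $(1-z)^dAX-B\epsilon$ is supported on the first $\max\{p,q\}$ rounds and is determined by the pre-sample values. Hence $e(\theta)-\epsilon$ decays geometrically. It follows that $e(\theta)$ is bounded, that $|e_t(\theta)|\le\sigma+O(1/L)$ for $t>L$, and that $\Psi(f(\theta))\le\sum_t\psi(\epsilon_t)+O(1)$. Apply Theorem 1. ∎

Suppose the noise terms are independent with $\mathbb E\psi'(\epsilon_t)=0$, as holds for zero-mean noise under the squared loss. By convexity, the benchmark in Theorem 1 of (Liu et al. 2016) then equals $\sum_t\mathbb E\psi(\epsilon_t)$. Taking expectations in Corollary 1 bounds the regret against that benchmark.

We turn to optimality. Define
$$V_T(\sigma)=\inf\ \sup\big\{\mathbb E R_T(\theta):X\in\mathbb R^T,\ \theta\in\Theta,\ \|e(\theta)\|_\infty\le\sigma\big\},$$
where the infimum is over all forecasters, possibly randomized.

**Theorem 2.** *Under Assumption 1, for every $\sigma>0$,*
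$$\lim_{T\to\infty}\frac{V_T(\sigma)}{\ln T}=\frac{\kappa(\sigma)}2\times\begin{cases}k+q&\text{if $\psi$ is quadratic on }[-\sigma,\sigma],\\[2pt] k+q+2\lfloor k/2\rfloor+2\lfloor q/2\rfloor&\text{otherwise.}\end{cases}$$
*If the models are restricted to have roots in $[0,1/2]$, the limit is $(k+q)\kappa(\sigma)/2$ for every $\psi$.*

*Proof.* The upper bounds are Theorem 1 with $S=\sigma$. For the lower bounds we construct a random pair $(\theta,X)$ that does not depend on the forecasts. It therefore suffices to treat deterministic forecasters.

**Step 1: the noise.** Fix distinct $x,x'\in(0,\sigma)$ and put
$$\chi=x'-x\,\psi'(x')/\psi'(x).$$
If $\psi$ is not quadratic on $[-\sigma,\sigma]$, then $\psi'(w)/w$ is not constant on $(0,\sigma)$. In that case, whatever $x$ is, we choose $x'$ so that $\chi\ne0$.

Fix a small $\eta>0$ and an integer $m\ge1$, and let $T$ be large. Constants in $O(\eta)$ depend only on $\psi,x,x'$. Other constants, including those denoted $c>0$, may depend on all the fixed quantities.

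For $|a|\le1$ and $|\mu|\le\eta$, define a law $Q_{a,\mu}$ on $\{\pm x,\pm x'\}$ by
$$Q_{a,\mu}(\pm x')=\eta\,\frac{1\pm a}2,\qquad Q_{a,\mu}(\pm x)=\frac{1-\eta}2\pm\varpi,$$
$$\varpi=\frac{(1-\eta)\big[\psi'(x+\mu)-\psi'(x-\mu)\big]+\eta\big[(1-a)\psi'(x'+\mu)-(1+a)\psi'(x'-\mu)\big]}{2\big[\psi'(x+\mu)+\psi'(x-\mu)\big]} .$$
Then $\varpi=O(\eta)$. For $\xi\sim Q_{a,\mu}$, direct calculation gives
$$\mathbb E\psi'(\xi-\mu)=0,\qquad\mathbb E\xi=\eta\chi a+O(|\mu|),\qquad\frac{\partial\varpi}{\partial\mu}=\frac{\psi''(x)}{2\psi'(x)}+O(\eta).\tag{12}$$
So $\mu$ is the optimal forecast of $\xi$, while $a$ controls its mean if $\chi\neq0$.

Split the rounds into $m$ consecutive stages. Take a set $\mathcal C\subset\Theta$ of $T^{O(1)}$ models with $d=0$, labelled by distinct strings $(J_1,\dots,J_m)$, and draw $\theta$ uniformly from $\mathcal C$. Stage $i$ uses a reference model $\hat\theta$ and numbers $a_t\in[-1,1]$, all determined by $J_{<i}=(J_1,\dots,J_{i-1})$. In round $t$ of the stage, set
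$$\mu_t=f_t(\theta)-f_t(\hat\theta),\qquad\xi_t\sim Q_{a_t,\mu_t},\qquad X_t=f_t(\hat\theta)+\xi_t .$$
Steps 3 and 4 give constructions with the following two properties.

**(C1)** Suppose $t$ is in stage $i$ and $|e_s(\theta)|\le\sigma$ for all $s<t$. Then $|f_t(\theta')-f_t(\hat\theta)|=O(1/L)$ for every $\theta'\in\mathcal C$ that shares $J_{<i}$ with $\theta$.

**(C2)** Suppose the label of $\theta'$ first differs from that of $\theta$ at position $i$. Given $\theta$, with probability at least $1-e^{-L^2}$,
$$\sum_{t\text{ in stage }i}(f_t(\theta)-f_t(\theta'))^2\ge L^3 .$$

We have $e_t(\theta)=\xi_t-\mu_t$ and $x,x'<\sigma$. By (C1) and induction, the process is well defined and $\|e(\theta)\|_\infty\le\sigma$ always holds.

**Step 2: regret and information.** We claim that (C1) and (C2) imply
$$\mathbb ER_T(\theta)\ge(1-O(\eta))\frac{\psi'(x)^2}{\psi''(x)}\big(\ln|\mathcal C|-m\big).\tag{13}$$
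For $t$ in stage $i$, let $\mathcal H_t$ consist of $X_1,\dots,X_{t-1}$ and $J_{<i}$. Put $W_t=\mathbb E\operatorname{Var}(\mu_t\mid\mathcal H_t)$.

Given $\theta$ and $\mathcal H_t$, the expected loss of the forecast $f_t(\hat\theta)+w$ is convex in $w$, and by (12) it is minimal at $w=\mu_t$. Clipping $w$ to $[-\eta,\eta]$ does not increase it. On that interval its second derivative is at least $(1-O(\eta))\psi''(x)$. The learner's $w$ is determined by $\mathcal H_t$, so the expected regret of round $t$ is at least
$$(1-O(\eta))\,\psi''(x)\,W_t/2 .$$

Let $\bar\mu_t=\mathbb E[\mu_t\mid\mathcal H_t]$. The conditional mutual information $I(\theta;X_t\mid\mathcal H_t)$ is at most $\mathbb E\,\mathrm{KL}(Q_{a_t,\mu_t}\|Q_{a_t,\bar\mu_t})$. These two laws differ only at $\pm x$, where their masses are $1/2+O(\eta)$. By Taylor's theorem, the divergence is at most $2+O(\eta)$ times the squared difference of the two values of $\varpi$. By (12),
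$$I(\theta;X_t\mid\mathcal H_t)\le(1+O(\eta))\frac{\psi''(x)^2}{2\psi'(x)^2}W_t .$$

To obtain (13), it remains to show that these informations sum to at least $\ln|\mathcal C|-m$. The chain rule gives
$$\ln|\mathcal C|=\sum_tI(\theta;X_t\mid\mathcal H_t)+\sum_{i=1}^mH(J_i\mid J_{<i},\text{ observations through stage }i).$$
Estimate $J_i$ by maximizing the likelihood of stage $i$ over the models that share $J_{<i}$.

Fix $\theta$ and a competitor $\theta'$ as in (C2). Let $Q_t,Q_t'$ be the conditional laws of $\xi_t$ under these two models. By (12), their total variation distance is at least $c|f_t(\theta)-f_t(\theta')|$. Hence their affinity $\mathcal A_t=\sum_\xi\sqrt{Q_t(\xi)Q_t'(\xi)}$ is at most $\exp(-c(f_t(\theta)-f_t(\theta'))^2)$. Under $\theta$, the product
$$\prod_{t\text{ in stage }i}\mathcal A_t^{-1}\sqrt{Q_t'(\xi_t)/Q_t(\xi_t)}$$
has mean one. It is at least $e^{cL^3}$ if the event in (C2) occurs and $\theta'$ is at least as likely as $\theta$. By Markov's inequality and a union bound, the estimate of $J_i$ is wrong with probability at most $|\mathcal C|(e^{-L^2}+e^{-cL^3})=o(1/L)$. Fano's inequality bounds each conditional entropy above by $\ln2+o(1)\le1$. This proves (13).

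In the two constructions, $r_j$, $r_j'$ and $\zeta_j$ denote the roots of $\theta$, $\theta'$ and $\hat\theta$. We put $\delta=\max_j|r_j-r_j'|$.

**Step 3: interior roots, for any loss.** Take $m=1$, $a_t=0$ and $\zeta_j=j/(4n)$. Let $\mathcal C$ consist of the models with
$$r_j=\zeta_j+U_jL^2/\sqrt T,\qquad U_j\in\{0,\dots,\lfloor\sqrt T/L^3\rfloor-1\}.$$
These roots lie in $[0,1/2]$ and within $1/L$ of the $\zeta_j$. Lemma 3 with $\rho=2/L$ gives (C1).

Since $e(\theta)=\xi+O(1/L)$, Lemma 3 with $\rho=2\delta$ gives
$$f_t(\theta)-f_t(\theta')=\sum_{l\ge1}C_l\,\xi_{t-l}+O(\delta/L),\qquad C_l=\sum_j\pm(r_j-r_j')r_j^{l-1}.$$
The $r_j$ are separated by a constant, so their Vandermonde matrix has a bounded inverse. Thus $\max_{l\le n}|C_l|\ge c\delta$.

Divide time into blocks of $n+1$ rounds, and let $t$ end a block. Whatever precedes the block, one of the two opposite patterns $(\xi_{t-l})_{l\le n}=\pm x(\operatorname{sign}C_l)_{l\le n}$ makes $|\sum_lC_l\xi_{t-l}|\ge cx\delta$. (Take $\operatorname{sign}0=1$.) That pattern has conditional probability at least $4^{-n}$.

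By Azuma's inequality, this happens in at least $cT$ blocks, except with probability $e^{-cT}$. The sum in (C2) is then at least $cT\delta^2\ge cL^4$, so (C2) holds. Here $\ln|\mathcal C|=\frac n2\ln T-O(\ln L)$.

**Step 4: resonant roots, when $\chi\ne0$.** Let stage $i$ end at $\tau_i=\lfloor T^{(2/3)^{m-i}}\rfloor$, with $\tau_0=0$, and put
$$\delta_i=L^2\tau_i^{-3/2},\qquad N_i=\lfloor\sqrt{\tau_i}/L^3\rfloor .$$
Give $A$ exactly $\lfloor k/2\rfloor$ conjugate pairs and $B$ exactly $\lfloor q/2\rfloor$. Assign distinct fixed angles $\omega\in(0,\pi)$ to the pairs. A pair has roots
$$(1-Z\delta_m)\exp\Big(\pm\mathrm i\Big(\omega+\sum_{i=1}^mU_i\delta_i\Big)\Big),$$
with its own integers $0\le U_i<N_i$ and $0\le Z<N_m$. If $k$ is odd, $A$ also has a root $1-Z\delta_m$. If $q$ is odd, $B$ also has a root $-(1-Z\delta_m)$. Each of these real roots has its own $Z$.

The label $J_i$ lists all the digits $U_i$, and $J_m$ also lists all the digits $Z$. The reference model of stage $i$ is obtained by setting every digit outside $J_{<i}$ to zero. Its roots $\zeta_j$ lie on the unit circle and are separated by a constant. We take
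$$a_t=\frac1n\sum_j\zeta_j^t\in[-1,1].$$

Fix a stage $i$ and write $\tau=\tau_i$. Since $N_l\delta_l\le1/(L\tau_l)$ for every $l$, all models that share $J_{<i}$ have roots within $O(1/(L\tau))$ of the $\zeta_j$. Lemma 3 with $\rho=O(1/L)$ gives (C1).

Now let $\theta'$ be as in (C2). If $i<m$, the later digits move a root by $O(1/(L\tau_{i+1}))=O(\delta_i/L^3)$. In all cases, therefore,
$$\delta_i/2\le\delta\le O(1/(L\tau)).$$

By (12), given $\theta$ and the past, $e_s(\theta)$ has mean $\eta\chi a_s+O(1/L)$ during the stage. Consider the sums of $\zeta_j^{-s}$ times the centered residuals over initial segments of the stage. By Azuma's inequality they are all at most $\tau/L$ in modulus, except with probability $O(\tau)e^{-c\tau/L^2}\le e^{-L^2}$. We also have three deterministic estimates:

- The residuals of earlier stages have total modulus at most $\sigma\tau_{i-1}=O(\tau/L)$.
- For $j'\ne j$, sums of consecutive powers of $\zeta_{j'}/\zeta_j$ are $O(1)$.
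- For $l\le\tau$, $|r_j^l-\zeta_j^l|=O(1/L)$.

Outside the exceptional event, it follows that for all $j$ and all $t$ in the stage,
$$\sum_{s<t}r_j^{t-1-s}e_s(\theta)=\frac{\eta\chi}n\,t\,\zeta_j^{t-1}+O(\tau/L).$$
Lemma 3 with $\rho=\delta\tau=O(1/L)$ then gives
$$f_t(\theta)-f_t(\theta')=\frac{\eta\chi}n\,t\sum_j\pm(r_j-r_j')\zeta_j^{t-1}+O(\delta\tau/L).$$
The Vandermonde matrix of the $\zeta_j$ has a bounded inverse, and $|\zeta_j|=1$. So the sum over $j$ has modulus at least $c\delta$ in one of any $n$ consecutive rounds. Summing over $\tau/2\le t\le\tau$, the quantity in (C2) is at least $c\tau^3\delta^2\ge cL^4$. Thus (C2) holds.

Each real root contributes $\frac12\ln T-O(\ln L)$ to $\ln|\mathcal C|$. Each pair contributes
$$\ln N_m+\sum_i\ln N_i=\Big(2-\tfrac32(2/3)^m\Big)\ln T-O(\ln L).$$
Hence $\ln|\mathcal C|\ge\big(n^*/2-n(2/3)^m\big)\ln T-O(\ln L)$.

Insert either construction into (13) and divide by $\ln T$. Let $T\to\infty$, then $\eta\to0$ and, in Step 4, $m\to\infty$. Taking the supremum over $x\in(0,\sigma)$ completes the proof. ∎

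**Remark.** Compared with Theorem 1 of (Liu et al. 2016), these results remove a factor $\log T$, identify the optimal constant, and hold for each sequence. They require no independence, no stability margin, no known $d$ and no bound on $\nabla^dX_t$.

They also have three limitations. First, the sharp constants concern a fixed smooth loss. For time-varying losses that are only $\lambda$-exp-concave and uniformly Lipschitz on $I_t$, Lemmas 1 and 4 still give order $\ln T$: exponential weights over the clipped forecasts of $\mathcal F$ have regret $\lambda^{-1}\ln|\mathcal F|+O(1)$ against every model with residuals bounded by $S$. Second, explosive roots are excluded, which is necessary once the observations may be unbounded (Setting 4 below). Third, the orders are treated as constants. The lower-order term grows rapidly with them, and Algorithm 1 is far slower than the Online Newton Step.

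## Examples

We report no experiments. The following settings illustrate the theorems.

**Setting 1.** For $\psi(x)=x^2$ we have $\kappa(\sigma)=2\sigma^2$, so $V_T(\sigma)\sim(k+q)\sigma^2\ln T$. Adversarial noise and unknown unit roots of any multiplicity leave the classical constant unchanged.

**Setting 2.** For the Lipschitz loss $\psi(x)=\ln\cosh x$ we have $\kappa(\sigma)=\sinh^2\sigma$. The minimax regret for ARIMA$(2,d,2)$ is asymptotically $4\sinh^2(\sigma)\ln T$. Against models whose roots stay away from the circle, Algorithm 1 guarantees half of this.

**Setting 3.** For $\psi(x)=x^2+cx^4$, $\kappa(\sigma)$ tends to $2\sigma^2$ as $c\downarrow0$. If $k$ and $q$ are even, the minimax constant tends to $2(k+q)\sigma^2$, which is twice its value at $c=0$. The constant is therefore discontinuous at the squared loss.

**Setting 4.** Consider explosive AR(1) models against a deterministic forecaster, with $X_1=\sigma$ and $X_2=4\sigma$. Let $K_t=\{\alpha:|X_t-\alpha X_{t-1}|\le\sigma\}$, so that $K_2=[3,5]$. If $K_t\subset[3,5]$, the interval $X_tK_t$ has half-length $\sigma X_t/X_{t-1}\ge3\sigma$. The adversary places $X_{t+1}$ in this interval, at distance $\sigma$ from the endpoint farther from the forecast. Then $K_{t+1}\subset K_t$ and the forecast errs by at least $2\sigma$. Every $\alpha\in K_T$ has residuals bounded by $\sigma$, and the regret against it is at least $(T-2)\psi(2\sigma)-T\psi(\sigma)$, which is linear in $T$.

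## Conclusion

We determined the leading term of the minimax regret for ARIMA prediction with bounded adversarial noise and roots in the closed unit disc. Under a quadratic loss, each parameter costs $\frac1{2\lambda}\ln T$. Under any other smooth even loss with positive curvature, resonance doubles the cost of each conjugate pair of roots. We do not know whether these constants can be attained in time polynomial in both $T$ and the orders.

## References

[Anava et al. 2013] Anava, O.; Hazan, E.; Mannor, S.; and Shamir, O. 2013. Online learning for time series prediction. In *Conference on Learning Theory*, 172–184.

[Cesa-Bianchi and Lugosi 2006] Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

[Gerencsér 1994] Gerencsér, L. 1994. On Rissanen's predictive stochastic complexity for stationary ARMA processes. *Journal of Statistical Planning and Inference* 41.

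[Ghai et al. 2020] Ghai, U.; Lee, H.; Singh, K.; Zhang, C.; and Zhang, Y. 2020. No-regret prediction in marginally stable systems. In *Conference on Learning Theory*.

[Hannan 1973] Hannan, E. J. 1973. The estimation of frequency. *Journal of Applied Probability* 10.

[Harchaoui et al. 2018] Harchaoui, Z.; Juditsky, A.; Nemirovski, A.; and Ostrovskii, D. 2018. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.

[Lai and Ying 1991] Lai, T. L., and Ying, Z. 1991. Recursive identification and adaptive prediction in linear stochastic systems. *SIAM Journal on Control and Optimization* 29(5).

[Liu et al. 2016] Liu, C.; Hoi, S. C. H.; Zhao, P.; and Sun, J. 2016. Online ARIMA algorithms for time series prediction. In *AAAI Conference on Artificial Intelligence*.

[Merhav and Feder 1998] Merhav, N., and Feder, M. 1998. Universal prediction. *IEEE Transactions on Information Theory* 44(6).

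[Nehorai 1985] Nehorai, A. 1985. A minimal parameter adaptive notch filter with constrained poles and zeros. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 33(4).

[Pai and Zheng 2026] Pai, C.-F., and Zheng, Y. 2026. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364.

[Rissanen 1996] Rissanen, J. 1996. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory* 42(1).

[Tsiamis and Pappas 2020] Tsiamis, A., and Pappas, G. 2020. Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141.

[Vovk 2001] Vovk, V. 2001. Competitive on-line statistics. *International Statistical Review* 69(2).

[Vovk 2006] Vovk, V. 2006. Leading strategies in competitive on-line prediction. arXiv:cs/0607134.

[Wei 1987] Wei, C. Z. 1987. Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Annals of Statistics* 15(4).

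[Xie, Bijral, and Lavista Ferres 2016] Xie, C.; Bijral, A.; and Lavista Ferres, J. 2016. NonSTOP: A nonstationary online prediction method for time series. arXiv:1611.02365.
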